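# The Last Iterate of Logarithmic-Quadratic Proximal Methods with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** If its parameters are bounded below, the quadratic proximal point algorithm has residual $O(N^{-1/2})$ after $N$ steps, however the parameters vary. We show that the logarithmic-quadratic proximal (LQP) method loses this property. For all kernel weights $\nu>\mu>0$ and all large $N$, we construct a monotone complementarity problem in dimension at most $3N$, and parameters in $[1,\sqrt N]$, for which the residual of the exact method is at least of order $N^{-1/(2\sqrt2)}$. We prove a matching upper bound when $\nu\ge100\mu$, and the bound $O(N^{-1/4})$ for all $\nu>\mu$. The upper bounds are independent of the dimension and of the largest parameter. They allow relative errors with a small sum of squares.

**Key words:** Variational inequalities; interior proximal methods; last iterate; lower bounds.

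**AMS subject classifications:** 90C33, 49J40, 47H05

## 1 Introduction

Let $T$ be a maximal monotone operator on $R^n$ and let $C=\{x:Ax\le b\}$, where $A$ is a $p\times n$ matrix of rank $n$ and $\{x:Ax<b\}$ meets $\operatorname{dom}T$. We consider the variational inequality

$$\text{find } x^*\in C,\ g^*\in T(x^*)\ \text{ with }\ \langle g^*,x-x^*\rangle\ge0\quad\forall x\in C, \tag{1}$$

and assume that it has a solution. For the proximal point algorithm $x^k=(I+\lambda_k(T+N_C))^{-1}x^{k-1}$, Brézis and Lions [4] proved that

$$\lambda_N^{-1}\|x^N-x^{N-1}\|\le\Big(\sum_{k=1}^N\lambda_k^2\Big)^{-1/2}\|x^0-x^*\|. \tag{2}$$

Hence the residual is $O(N^{-1/2})$ for every parameter sequence with $\lambda_k\ge\lambda_L>0$. Gu and Yang [9] found the exact worst case for constant parameters.

The LQP method of Auslender, Teboulle and Ben-Tiba [2] uses a kernel with a quadratic part of weight $\nu$ and a logarithmic part of weight $\mu<\nu$. Bnouhachem [3] proved its convergence for $\lambda_k\in[\lambda_L,\lambda_U]$ under the criterion

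$$\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|,\qquad \sum_k\eta_k^2<+\infty, \tag{3}$$

which adapts that of Han and He [10]. He proposed $\|A(x^k-x^{k-1})\|$ as the measure of error, and Theorem 3.1 of [3] shows that it tends to zero. That proof also shows that the *smallest* of the first $N$ steps is $O(N^{-1/2})$, but it gives no rate for the *last* one.

Other error criteria and kernels are studied in [5, 15]. Ergodic rates for related interior methods appear in [1, 16], and nonergodic rates for an alternating direction version with fixed parameters in [6]. We know of no analogue of (2) for LQP with variable parameters, and of no example that rules one out.

In this paper we study the normalized residual

$$E_N=\frac{\lambda_L}{\lambda_N}\cdot\frac{\|A(x^N-x^{N-1})\|}{\|A(x^0-x^*)\|}.$$

Its counterpart for the quadratic method is at most $N^{-1/2}$, by (2). We obtain the following results.

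- For all $\nu>\mu>0$ and all sufficiently large $\Lambda\le\sqrt N$, an exact run with $\lambda_U/\lambda_L=\Lambda$, in dimension at most $3N$, can have $E_N\ge c\,\Lambda^{1-1/\sqrt2}N^{-1/2}$. For $\Lambda=\sqrt N$ this is $c\,N^{-1/(2\sqrt2)}$ (Theorem 3.1).
- If $\nu\ge100\mu$, every run with $\lambda_k\ge\lambda_L$ and small $\sum\lambda_k^2\eta_k^2$ has $E_N=O(N^{-1/(2\sqrt2)})$. For arbitrary $\nu>\mu$, such runs have $E_N=O(N^{-1/4})$ (Theorem 4.1).

Thus an arbitrarily small logarithmic weight lowers the worst-case exponent from $1/2$ to exactly $1/(2\sqrt2)\approx0.354$.

Several tools are borrowed. Prescribing a finite run and then extending the operator is standard in performance estimation [14]. The averaged shift is a classical slow example for fixed point iterations; see [7]. Comparison of iterates by a two-index induction goes back to [8, 12], and the idea of preserving a modulus of continuity is familiar from [11].

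## 2 Preliminaries

We need an extension lemma and an elementary inequality.

**Lemma 2.1.** *Suppose that finitely many pairs $(x^j,g^j)$ satisfy $\langle g^j-g^k,x^j-x^k\rangle>0$ for $j\ne k$. Then there is a Lipschitz, strongly monotone map $T:R^n\to R^n$ with $T(x^j)=g^j$ for all $j$.*

**Proof.** For small $\alpha>0$, the map $x^j\mapsto x^j-\alpha g^j$ has Lipschitz constant less than one. By Kirszbraun's theorem [13], it extends to a map $F:R^n\to R^n$ with the same constant. Take $T=(I-F)/\alpha$. ■

**Lemma 2.2.** *Let $q=\sqrt2$, $X\neq0$ and $\|d\|\le100\|X\|$. Then*

$$\frac1q\|X\|^{2-q}\big(\|X+d\|^q-\|X\|^q\big)\ge\langle d,X\rangle+0.013\|d\|^2 .$$

**Proof.** The function $t\mapsto\|X+td\|^q/q$ has an absolutely continuous derivative on $[0,1]$. Almost everywhere, its second derivative is at least

$$(q-1)\|X+td\|^{q-2}\|d\|^2\ge(q-1)(101\|X\|)^{q-2}\|d\|^2.$$

Since $\frac12(q-1)101^{q-2}>0.013$, Taylor's formula gives the claim. ■

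## 3 The logarithmic-quadratic proximal method and a lower bound

Fix $\nu>\mu>0$, and write $l(x)=b-Ax$ and $m=\mu/(\mu+\nu)\in(0,\frac12)$. The LQP distance is

$$D(x,y)=\sum_{i=1}^p\Big[\frac\nu2(l_i(x)-l_i(y))^2+\mu\Big(l_i(y)^2\log\frac{l_i(y)}{l_i(x)}+l_i(x)l_i(y)-l_i(y)^2\Big)\Big].$$

**The inexact LQP method**

- **Step 0.** Choose $x^0$ with $l(x^0)>0$, parameters $\lambda_k\ge\lambda_L>0$ and tolerances $\eta_k\ge0$.
- **Step 1.** While $x^{k-1}$ does not solve (1), find $x^k$ with $l(x^k)>0$ and $g^k\in T(x^k)$ such that $e^k=g^k+\lambda_k^{-1}\nabla_xD(x^k,x^{k-1})$ satisfies $\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|$.

The method is *exact* if $e^k=0$. An exact step is unique, because $D(\cdot,y)$ is strongly convex.

We work with the slacks. With componentwise operations, put

$$z^k=l(x^k),\qquad d^k=z^k-z^{k-1},\qquad w^k=m\,\frac{(d^k)^2}{z^k}\ge0 .$$

Then $\nabla_xD(x^k,x^{k-1})=-(\mu+\nu)A^T(d^k-w^k)$. Hence $g^k=(\mu+\nu)A^Tv^k$, where the *velocity* $v^k$ is defined by

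$$\lambda_kv^k=d^k-w^k+\varepsilon^k,\qquad \varepsilon^k=\frac{\lambda_k}{\mu+\nu}A(A^TA)^{-1}e^k. \tag{4}$$

Let $z^*=l(x^*)$. Monotonicity of $T$ and (1) give, for $j,k\ge1$,

$$\langle v^k-v^j,z^k-z^j\rangle\le0,\qquad\langle v^k,z^k-z^*\rangle\le0. \tag{5}$$

In the example below, a long step drives one slack down to a small value $\tau$ and leaves a large velocity, roughly $\tau^{1-q}$. A short step turns this velocity into two new coordinates. Monotonicity then permits the next long step to reach the slack $\tau^{2+q}$ with velocity roughly $\tau^{-q}$. The pattern reproduces itself when $(2+q)(1-q)=-q$, that is, when $q=\sqrt2$.

**Theorem 3.1.** *Let $\nu>\mu>0$, $\delta=2^{-22}m$ and $1/\delta\le\Lambda\le\sqrt N$. There exist $n\le3N$, a Lipschitz and strongly monotone map $T:R^n\to R^n$ with a zero $x^*>0$, a point $x^0>0$, and parameters $\lambda_1,\dots,\lambda_N\in[1,\Lambda]$ with $\lambda_N=1$, such that the exact LQP method with $A=-I$, $b=0$ gives*

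$$\|x^N-x^{N-1}\|\ge\frac{\delta^6}{6}\,\Lambda^{1-1/\sqrt2}\,N^{-1/2}\,\|x^0-x^*\|. \tag{6}$$

**Proof.** Put $q=\sqrt2$ and $h=1/\Lambda\le\delta$. We use parameters in $[h,1]$ and rescale them at the end.

We prescribe points $x^0,\dots,x^N$ with two kinds of coordinates. If a coordinate moves from $s$ to $t$ in a step with parameter $\lambda$, we assign it the velocity

$$\frac{t-s-m(t-s)^2/t}{\lambda}\ \text{ if it is }\textit{constrained},\qquad\frac{t-s}{\lambda}\ \text{ if it is }\textit{free}.$$

We also prescribe a point $x^*$ with $v^*=0$, and order the indices as $*<1<\dots<N$. The aim is to make all the numbers

$$B_{jk}=\langle v^k-v^j,x^k-x^j\rangle,\qquad j<k,$$

negative. The free coordinates will then be moved far from the boundary.

*(a) The parameters.* Let $\tau=(\delta^8h)^{1/q}$, and let $r$ be the largest integer $r\ge0$ with

$$\tau^{q(2+q)^{-r}}\le(2^{-r}\delta)^9 .$$

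It exists because the inequality holds for $r=0$ and fails for large $r$. For $-1\le i\le r$ define

$$\tau_i=\tau^{(2+q)^{i-r}},\qquad\delta_i=2^{i-r}\delta,\qquad U_i=\delta_i^8\tau_i^{1-q},\qquad\sigma_i=\tau_i/U_i .$$

Since $\tau_i=\tau_{i-1}^{2+q}<1$ and $q^2=2$, we have for $0\le i\le r$

$$U_i=\delta_i^8\tau_{i-1}^{-q}=2^8U_{i-1}/\tau_{i-1},\qquad U_i\tau_i=\delta_i^8\tau_{i-1}^2\le\delta_i^8. \tag{7}$$

The choice of $r$ gives $\tau_i^q\le\delta_i^9$ for $i\ge0$, and $\tau_{-1}^q>(\delta_0/2)^9$. Therefore

$$h=\sigma_r\le\sigma_i\le\delta_i\quad(0\le i\le r),\qquad U_0<2^9/\delta_0 . \tag{8}$$

In particular $2^{r+1}\le\Lambda\le\sqrt N$, so $M:=N-2r-2\ge2$.

Take $\lambda_1=\dots=\lambda_M=h$, followed by $\delta_0,\sigma_0,\delta_1,\sigma_1,\dots,\delta_r,\sigma_r$. We call the steps with parameters $\delta_i$ and $\sigma_i$ *long step $i$* and *short step $i$*. Note that $\lambda_N=h$.

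Let $\Delta_i>0$ solve $\Delta_i+m\Delta_i^2/\tau_i=\delta_iU_i$. By (7) and the choice of $\delta$,

$$\Delta_i\le(\delta_i^9/m)^{1/2}\tau_{i-1}\le2^{-11}\delta_i^4\tau_{i-1}.$$

With (7) and (8), this yields

$$(U_i+U_{i-1})\Delta_i\le\tfrac14\delta_i^4U_{i-1},\qquad U_0\Delta_0\le\tfrac14\delta_0^3. \tag{9}$$

*(b) The fast blocks.* For $0\le i\le r$, block $i$ consists of one constrained and one free coordinate. For $i\ge1$ it passes through the following states, where $\kappa=(3+m)/12\le1/3$.

| State | Time | Position | Velocity |
|---|---|---|---|
| I | before short step $i-1$ | $(\tau_i,\ 0)$ | $(0,0)$ |
| II | short step $i-1$ | $(\tau_i+\Delta_i,\ \tau_{i-1}/4)$ | $(W_i,\ U_{i-1}/4)$ |
| III | long step $i$ | $(\tau_i,\ \tau_{i-1}/4+\delta_i^4)$ | $(-U_i,\ \delta_i^3)$ |
| IV | short step $i$ | $(3\tau_i/4,\ \tau_{i-1}/4+\delta_i^4)$ | $(-\kappa U_i,\ 0)$ |
| V | afterwards | as in IV | $(0,0)$ |

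The velocities follow from the positions, and $0<W_i\le\Delta_i/\sigma_{i-1}\le U_{i-1}/4\le U_i$. Block $0$ rests at the position of state II, with zero velocity, until long step $0$. It then passes through III, IV and V. In $x^*$, every fast block has its initial position.

For $i\ge1$, the contribution of block $i$ to $B_{jk}$ depends only on its states at $j$ and $k$. Using (9) in the fourth and fifth lines, we obtain

$$\begin{aligned}
\text{(I,II)}:&\quad W_i\Delta_i+U_{i-1}\tau_{i-1}/16\le U_{i-1}\tau_{i-1}/8,\\
\text{(I,III)}:&\quad \delta_i^3(\tau_{i-1}/4+\delta_i^4)\le\delta_i^3,\\
\text{(I,IV)}:&\quad \kappa U_i\tau_i/4\le U_i\tau_i,\\
\text{(II,III)}:&\quad (U_i+W_i)\Delta_i+(\delta_i^3-U_{i-1}/4)\delta_i^4\le\delta_i^7,\\
\text{(II,IV), (II,V)}:&\quad \text{at most }(\kappa U_i+W_i)(\Delta_i+\tau_i/4)-U_{i-1}\delta_i^4/4\le U_i\tau_i,\\
\text{(III,IV)}:&\quad -(1-\kappa)U_i\tau_i/4\le-U_i\tau_i/6 .
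\end{aligned}$$

The other pairs contribute at most zero.

For block $0$, the pairs of states III, IV, V are as above. Its initial state contributes $U_0\Delta_0+\delta_0^7$ against III, $\kappa U_0(\Delta_0+\tau_0/4)$ against IV, and zero against V. By (7) and (9), we conclude that *block $i$ never contributes more than $\delta_i^3$*, for every $0\le i\le r$.

*(c) The slow block.* This block $y$ has $2N+1$ free coordinates, numbered $0,\dots,2N$. We write $\dot y^k$ for its velocity and put $y^*=0$.

Let $P$ be the cyclic shift. The dimension is odd, so $I+P$ is invertible. The matrix $K=h^{-1}(I-P)(I+P)^{-1}$ is skew-symmetric, and $(I+hK)^{-1}=(I+P)/2$. For $0\le\ell\le2N$, let $c^\ell$ be the vector with entries $2^{-\ell}\binom{\ell}{i}$. Then

$$c^\ell=\frac{I+P}2c^{\ell-1},\qquad\|c^{\ell-1}\|^2=\frac{2\ell}{2\ell-1}\|c^\ell\|^2,\qquad c_i^\ell-c_i^{\ell-1}=\frac{2i-\ell}{\ell}\,c_i^\ell. \tag{10}$$

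For $0\le k\le M$ set

$$y^k=h\sqrt N\,c^{2N-M+k}/\|c^{2N}\|.$$

Then $\dot y^k=-Ky^k$ for $1\le k\le M$. Also $\|y^0\|\le h\sqrt{2N}$, because $\prod_{\ell=N+1}^{2N}\frac{2\ell}{2\ell-1}\le2$.

Apply the identity $\|(I+hK)y\|^2=\|y\|^2+h^2\|Ky\|^2$ to $y^M$, $y^{M-1}$ and $\dot y^M$. It gives

$$\|\dot y^M\|^2=\frac N{4N-1}\ge\frac14,\qquad h^2\|K\dot y^M\|^2=\frac{3N}{(4N-1)(4N-3)}\le\frac1N\le h^2. \tag{11}$$

Let $f$ be the positive part of $\dot y^M$, normalized to unit length. By (10), $\dot y^M$ is antisymmetric about the coordinate $N$, and $f$ is supported on the coordinates $i>N$. These coordinates are nondecreasing along $y^0,\dots,y^M$. Hence

$$\langle f,\dot y^M\rangle\ge8^{-1/2},\qquad0=\langle f,y^*\rangle\le\langle f,y^0\rangle\le\dots\le\langle f,y^M\rangle .$$

Let $\beta_k=0$ for $k=*$ and for $k\le M$. At long step $i$ and short step $i$, let $\beta_k=\delta_0+\dots+\delta_i$. For $k>M$, define $y^k$ by the implicit equation

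$$\dot y^k=\frac{y^k-y^{k-1}}{\lambda_k}=-Ky^k-\beta_kf. \tag{12}$$

Then

$$(I+\lambda_kK)(\dot y^k-\dot y^M)=(\dot y^{k-1}-\dot y^M)-(\beta_k-\beta_{k-1})f-\lambda_kK\dot y^M.$$

The matrix $(I+\lambda_kK)^{-1}$ has norm at most one. By (8) and (11),

$$\|\dot y^k-\dot y^M\|\le\beta_N+\sum_{\ell>M}\lambda_\ell\le6\delta,$$

so $\langle f,\dot y^k\rangle\ge1/3$ for all $k>M$. Since $K$ is skew-symmetric, the contribution of the slow block to $B_{jk}$ is

$$-(\beta_k-\beta_j)\langle f,y^k-y^j\rangle. \tag{13}$$

*(d) Monotonicity.* There are three cases.

1. Suppose that $k$ is long step $i$ or short step $i$, and that $j$ precedes long step $i$. Then (13) is at most $-\delta_i^2/3$. Only the fast blocks with index at most $i+1$ contribute, and their total is at most $10\delta_i^3$. Thus $B_{jk}<0$.
2. Suppose that $j$ is long step $i$ and $k$ is short step $i$. Then (13) vanishes. Only block $i$ and, if $i<r$, block $i+1$ contribute. Thus $B_{jk}\le-U_i\tau_i/6+U_i\tau_i/8<0$.
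3. If $k\le M$, then $B_{jk}=0$.

Now replace $K$ by $K+\epsilon I$ and recompute $y^1,\dots,y^N$ from (12), keeping $y^0$, $f$, $\lambda_k$ and $\beta_k$ fixed. For small $\epsilon>0$, the strict inequalities in cases 1 and 2 persist. In case 3 we get $B_{jk}=-\epsilon\|y^k-y^j\|^2<0$, since the unperturbed points were distinct.

*(e) The operator.* Add a constant $H$ to every free coordinate of $x^*,x^0,\dots,x^N$. For large $H$, all the points are positive. Recompute $v^1,\dots,v^N$, now using the constrained formula in every coordinate. The velocities change by $O(1/H)$, so all $B_{jk}$ remain negative for large $H$.

Lemma 2.1 gives a Lipschitz, strongly monotone map $T$ with

$$T(x^*)=0,\qquad T(x^k)=-(\mu+\nu)hv^k\quad(1\le k\le N).$$

By (4), the points $x^k$ are the exact LQP iterates for the parameters $\lambda_k/h\in[1,\Lambda]$. The dimension is $2N+1+2(r+1)\le3N$. Finally,

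$$\|x^0-x^*\|=\|y^0\|\le h\sqrt{2N},\qquad\|x^N-x^{N-1}\|\ge\tau/4\ge\delta^6h^{1/q}/4 .$$

These two estimates imply (6). ■

The slow rate is not caused by measuring the error through the step length. At $x^N$, the constrained coordinate of block $r$ equals $3\tau/4$, and the corresponding entry of $T(x^N)$ is $(\mu+\nu)\kappa\tau$. So the natural residual $\|\min\{x^N,T(x^N)\}\|$ also satisfies (6), up to the factor $\min\{1,\mu+\nu\}$. Moreover, $(2+q)^r\le\log_2(\Lambda/\delta^8)$, so all but $O(\log\log N)$ of the parameters equal $1$.

## 4 Upper bounds

Let $\sigma_{\min}(A)$ be the smallest singular value of $A$. In this section we assume that

$$\Big(\sum_{k=1}^N\lambda_k^2\eta_k^2\Big)^{1/2}\le10^{-3}(\nu-\mu)\,\sigma_{\min}(A). \tag{14}$$

In the setting of [3], where $\lambda_k\le\lambda_U$ and (3) holds, (14) is satisfied for all $N$ once finitely many initial iterations are discarded.

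Put $\gamma=(1-2m)/1000$ and $\theta_k=\lambda_k\eta_k/((\mu+\nu)\sigma_{\min}(A))$. Then

$$\|\varepsilon^k\|\le\theta_k\|d^k\|,\qquad\sum_{k=1}^N\theta_k^2\le\gamma^2. \tag{15}$$

For $0\le k\le N$ define

$$L_k=\sum_{\ell\le k}\lambda_\ell,\qquad M_k=\prod_{k<\ell\le N}(1+\theta_\ell^2/\gamma)^{-1}\in[0.999,1].$$

We use only the relations (4), (5) and (15). They are preserved if $z,d,w,\varepsilon$ are multiplied by $c>0$, the parameters by $c'>0$, and the velocities by $c/c'$.

Call $q$ *admissible* if $q=2$, or if $q=\sqrt2$ and $\nu\ge100\mu$. In the second case $m<0.01$.

Since $\langle w^k,z^k\rangle=m\|d^k\|^2$ and $w^k\ge0$, every $u\ge0$ satisfies

$$\lambda_k\langle v^k,u-z^k\rangle\le\langle d^k,u-z^k\rangle+m\|d^k\|^2+\theta_k\|d^k\|\|u-z^k\|. \tag{16}$$

For $q=2$, the next lemma is an inexact form of the basic LQP inequality of [2], which is Lemma 2.2 in [3].

**Lemma 4.1.** *Let $q$ be admissible, $u\ge0$, $a=\|u-z^k\|$ and $\bar a=\|u-z^{k-1}\|$. If $q=\sqrt2$, assume that $a>0$ and $\|d^k\|\le100a$. Then*

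$$\lambda_k\langle v^k,u-z^k\rangle+\gamma\|d^k\|^2\le\frac{a^{2-q}}q\Big[\big(1+\theta_k^2/\gamma\big)\bar a^q-a^q\Big].$$

**Proof.** By Lemma 2.2, or by expanding the square when $q=2$,

$$\langle d^k,u-z^k\rangle+(m+3\gamma)\|d^k\|^2\le a^{2-q}(\bar a^q-a^q)/q .$$

We have $a\le\min\{a,\bar a\}+\|d^k\|$ and $\theta_k\le\gamma$. Hence

$$\theta_k\|d^k\|a\le2\gamma\|d^k\|^2+\frac{\theta_k^2}{4\gamma}\min\{a,\bar a\}^2\le2\gamma\|d^k\|^2+\frac{\theta_k^2}{q\gamma}a^{2-q}\bar a^q .$$

Insert both estimates in (16). ■

The following lemma is the main step. It shows that a Hölder bound, in the time scale $L_k$, propagates along the run.

**Lemma 4.2.** *Let $q$ be admissible and $1\le J\le N$. Suppose that*

$$\langle v^J,z^k-z^J\rangle\le\tfrac13\max\{\|z^k-z^J\|,\lambda_k^{1/q}\}^{2-q},\qquad J<k\le N. \tag{17}$$

*Then*

$$\|z^k-z^j\|^q\le M_kM_j(L_k-L_j),\qquad J\le j\le k\le N. \tag{18}$$

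*If $q=\sqrt2$, then also*

$$\langle w^k,z^k-u\rangle\le\tfrac12\lambda_k\|z^k-u\|^{2-q},\qquad u\ge0,\quad J<k\le N. \tag{19}$$

**Proof.** We use induction on $k$. Fix $k>J$, and assume both assertions for smaller indices.

*Proof of (18).* Suppose that it fails, and let $j<k$ be the smallest index for which it does. Put $a=\|z^k-z^j\|$ and $Q=M_kM_j\ge0.99$, so that $a^q>Q(L_k-L_j)$. The induction hypothesis gives

$$(1+\theta_k^2/\gamma)\|z^{k-1}-z^j\|^q\le Q(L_{k-1}-L_j).$$

In particular $\|d^k\|\le2a$. Apply Lemma 4.1 at step $k$ with $u=z^j$, and then (5). We obtain

$$\langle v^j,z^k-z^j\rangle\ge\langle v^k,z^k-z^j\rangle>Qa^{2-q}/q. \tag{20}$$

We contradict (20) in each of three cases.

If $j=J$, then $\lambda_k^{1/q}\le a/0.99$. By (17), the left side of (20) is at most $0.34a^{2-q}$, which is less than the right side.

Next let $j>J$, and suppose that $q=2$ or $\|d^j\|\le100a$. By the minimality of $j$,

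$$(1+\theta_j^2/\gamma)\|z^k-z^{j-1}\|^q\le Q(L_k-L_{j-1}).$$

Lemma 4.1 at step $j$, with $u=z^k$, gives $\langle v^j,z^k-z^j\rangle<Qa^{2-q}/q$.

In the remaining case, $j>J$, $q=\sqrt2$ and $\|d^j\|>100a$. Use (4), the bound $\|d^j\|^q\le\lambda_j$, and (19) at step $j$:

$$\langle v^j,z^k-z^j\rangle\le\big((1+\gamma)100^{1-q}+\tfrac12\big)a^{2-q}\le0.65a^{2-q}.$$

This contradicts (20), since $Q/\sqrt2>0.69$. Thus (18) holds for $k$.

*Proof of (19).* Let $q=\sqrt2$. A rescaling with $c'=c^q$ preserves (17)–(19), so we may assume that $\lambda_k=1$. Write $t=z^k$, $s=z^{k-1}$, $d=d^k$ and $w=w^k$. By (18), $\|d\|\le1$.

Write $\|t-u\|=\alpha^{2+q}$. Since $q^2=2$, the assertion is

$$\langle w,t-u\rangle\le\alpha^2/2 .$$

It is trivial if $\alpha=0$. If $\alpha\ge1/7$, it follows from $\langle w,t-u\rangle\le m<0.01$. So let $0<\alpha<1/7$.

We first find an average $y$ of earlier iterates such that

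$$y\ge0,\qquad\|y-s\|\le\alpha,\qquad\langle w,y\rangle\le1.8\,\alpha^{1-q}. \tag{21}$$

Put $\rho=\alpha^q$. Let $j\ge J$ be the smallest index with $\rho_1:=L_{k-1}-L_j\le\rho$, and set $\rho_2=\rho-\rho_1$. If $j>J$, then $\rho_2<\lambda_j$. Define

$$y=\rho^{-1}\Big(\rho_2z^j+\sum_{j<\ell<k}\lambda_\ell z^\ell\Big).$$

For $j\le\ell<k$, (18) gives $\|z^\ell-s\|\le\rho_1^{1/q}\le\alpha$, and hence $\|t-z^\ell\|\le8/7$. This proves the first two parts of (21).

If also $\ell>J$, then (4) and (19) give

$$\lambda_\ell\langle v^\ell,t-z^\ell\rangle\le\langle d^\ell+\varepsilon^\ell,t-z^\ell\rangle+\tfrac47\lambda_\ell . \tag{22}$$

By telescoping,

$$\sum_{j<\ell<k}\langle d^\ell,t-z^\ell\rangle\le\tfrac12\big(\|t-z^j\|^2-\|d\|^2\big)\le\tfrac87\rho_1^{1/q}.$$

By (15), (18) and the inequality $2/q\ge1$,

$$\sum_{j<\ell<k}\|\varepsilon^\ell\|\le\gamma\Big(\sum_{j<\ell<k}\lambda_\ell^{2/q}\Big)^{1/2}\le\gamma\rho_1^{1/q}.$$

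For the index $j$ itself,

$$\rho_2\langle v^j,t-z^j\rangle\le\tfrac87(1+\gamma)\rho_2^{1/q}+\tfrac47\rho_2 .$$

This follows from (17) if $j=J$. Otherwise it follows from (22), because $\rho_2\|d^j\|/\lambda_j\le\rho_2^{1/q}$.

By (5), $\langle v^k,t-z^\ell\rangle\le\langle v^\ell,t-z^\ell\rangle$. Averaging these inequalities, and using $\rho_1^{1/q}+\rho_2^{1/q}\le2^{1-1/q}\alpha$, we get

$$\langle v^k,t-y\rangle\le\tfrac87(1+\gamma)2^{1-1/q}\alpha^{1-q}+\tfrac47\le1.41\alpha^{1-q}+\tfrac47 .$$

On the other hand, (4) gives

$$\begin{aligned}
\langle w,y\rangle&=\langle v^k,t-y\rangle+m\|d\|^2-\langle d,t-y\rangle-\langle\varepsilon^k,t-y\rangle\\
&\le\langle v^k,t-y\rangle+m+\alpha^2/4+\tfrac87\gamma\\
&\le\langle v^k,t-y\rangle+0.02 .
\end{aligned}$$

Since $\alpha^{1-q}>2$, the last part of (21) follows.

Now let $\omega=\alpha^{-1-q}/10$ and $\zeta_i=\min\{w_i,\omega s_i\}$. By (21),

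$$\|\zeta\|^2\le\omega\langle\zeta,s\rangle\le\omega\big(\alpha\|\zeta\|+1.8\alpha^{1-q}\big).$$

Thus $Y=\|\zeta\|/(\omega\alpha)$ satisfies $Y^2\le Y+18$, and so $Y^2\le23$.

Put $\xi_i=\max\{t_i-u_i,0\}\le t_i$. Each coordinate falls under one of the following cases.

- If $t_i\ge s_i$, then $w_i\xi_i\le md_i\xi_i$.
- If $t_i<s_i$ and $\zeta_i=w_i$, then $w_i\xi_i\le25\omega^2\xi_i^2+\zeta_i^2/(100\omega^2)$.
- If $t_i<s_i$ and $\zeta_i=\omega s_i$, then $w_i\xi_i\le ms_i^2\le\zeta_i^2/(100\omega^2)$.

Summing, and using $\|\xi\|\le\alpha^{2+q}$, we find

$$\langle w,t-u\rangle\le m\alpha^{2+q}+\frac{\alpha^2}4+\frac{Y^2\alpha^2}{100}\le0.49\alpha^2 .$$

This proves (19) and completes the induction. ■

We can now bound the last step.

**Theorem 4.1.** *Let $x^0,\dots,x^N$ be generated by the inexact LQP method with $\lambda_k\ge\lambda_L$ and (14). Let $q=2$ if $\mu<\nu<100\mu$, and $q=\sqrt2$ if $\nu\ge100\mu$. Then every solution $x^*$ satisfies*

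$$\|A(x^N-x^{N-1})\|\le\frac9{\sqrt\gamma}\Big(\frac{\lambda_N}{\lambda_L\sqrt N}\Big)^{1/q}\|A(x^0-x^*)\|. \tag{23}$$

*In particular, $E_N\le9\gamma^{-1/2}N^{-1/(2q)}$.*

**Proof.** Rescale so that $\|z^0-z^*\|=1/3$ and $\lambda_L=3/\sqrt{\gamma N}$. Lemma 4.1 with exponent $2$ and $u=z^*$, together with (5), gives

$$\frac{\|z^k-z^*\|^2+2\gamma\|d^k\|^2}{M_k}\le\frac{\|z^{k-1}-z^*\|^2}{M_{k-1}} .$$

It follows that any two of the points $z^k$ are at distance at most $1$, and that $\sum_{k\le N}\|d^k\|^2\le1/(9\gamma)$. Hence some $J\in\{1,\dots,N\}$ satisfies $\|d^J\|\le\lambda_L/9$. For every $k$ we then have

$$\|d^J\|\le\min\{1,\lambda_L\}\le\lambda_k^{1/q}.$$

For $k>J$, put $a=\max\{\|z^k-z^J\|,\|d^J\|\}\le1$. By (16),

$$\langle v^J,z^k-z^J\rangle\le3\|d^J\|a/\lambda_L\le a/3\le a^{2-q}/3 .$$

So (17) holds. If $J<N$, Lemma 4.2 gives $\|d^N\|\le\lambda_N^{1/q}$. If $J=N$, we have already shown this bound. Undoing the rescaling yields (23). The bound on $E_N$ follows because $\lambda_N\ge\lambda_L$. ■

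Taking $\Lambda=\sqrt N$ in Theorem 3.1, we obtain the exact order.

**Corollary 4.1.** *Fix $\mu>0$ and $\nu\ge100\mu$. The supremum of $E_N$, over all dimensions, all problems (1) and all runs with $\lambda_k\ge\lambda_L$ and (14), is $\Theta(N^{-1/(2\sqrt2)})$ as $N\to\infty$. The order is unchanged if we allow only exact runs on the orthant with $\lambda_U/\lambda_L\le\sqrt N$.*

## 5 Concluding remarks

We have asked how far the conclusion $\|A(x^k-x^{k-1})\|\to0$ of [3] can be strengthened. Under (14), the normalized residual decays at a polynomial rate that is independent of the dimension and of $\lambda_U$. For no positive logarithmic weight can the exponent in such a bound exceed $1/(2\sqrt2)$, so the estimate of Brézis and Lions does not extend to LQP. For $\nu\ge100\mu$, this exponent is attained.

Some questions remain open. For $\mu<\nu<100\mu$, which includes the choice $\nu=2$, $\mu=1$ in [3], we have shown only that the optimal exponent lies in $[1/4,\,1/(2\sqrt2)]$. Also, the problem in Theorem 3.1 depends on $N$, as do its Lipschitz constant and its modulus of strong monotonicity. We have not determined the optimal rate in a fixed dimension or for a fixed ratio $\lambda_U/\lambda_L$. For a fixed ratio, (6) shows that the constant in any dimension-free $O(N^{-1/2})$ bound must grow at least like $(\lambda_U/\lambda_L)^{1-1/\sqrt2}$.

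## References

[1] Auslender A, Teboulle M. Interior projection-like methods for monotone variational inequalities. Math. Prog., 2005, 104: 39-68.

[2] Auslender A, Teboulle M, Ben-Tiba S. A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl., 1999, 12: 31-40.

[3] Bnouhachem A. A new inexactness criterion for approximate logarithmic-quadratic proximal methods. Numer. Math. J. Chinese Univ. (English Ser.), 2006, 15: 74-81.

[4] Brézis H, Lions P L. Produits infinis de résolvantes. Israel J. Math., 1978, 29: 329-345.

[5] Burachik R S, Svaiter B F. A relative error tolerance for a family of generalized proximal point methods. Math. Oper. Res., 2001, 26: 816-831.

[6] Chen C H, Li M, Yuan X M. Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization. J. Optim. Theory Appl., 2015, 166: 906-929.

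[7] Cominetti R, Soto J A, Vaisman J. On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Israel J. Math., 2014, 199: 757-772.

[8] Crandall M G, Liggett T M. Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math., 1971, 93: 265-298.

[9] Gu G Y, Yang J F. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim., 2020, 30: 1905-1921.

[10] Han D R, He B S. A new accuracy criterion for approximate proximal point algorithms. J. Math. Anal. Appl., 2001, 263: 343-354.

[11] Kiselev A, Nazarov F, Volberg A. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. Invent. Math., 2007, 167: 445-453.

[12] Kobayashi Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan, 1975, 27: 640-665.

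[13] Kirszbraun M D. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934, 22: 77-108.

[14] Ryu E K, Taylor A B, Bergeling C, Giselsson P. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim., 2020, 30: 2251-2271.

[15] Silva P J S, Eckstein J. Double-regularization proximal methods, with complementarity applications. Comput. Optim. Appl., 2006, 33: 115-156.

[16] Tao M, Yuan X M. On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization. SIAM J. Optim., 2012, 22: 1431-1448.
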